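# Beyond One Anchor: The Memory–Sample Tradeoff of Variance-Reduced $(\varepsilon,\delta)$-Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-Reduced Unlearning (VRU; Van Waerebeke et al., 2026) removes a fraction $r_f$ of the data from a $d$-dimensional model and reaches excess risk $e$ with $\tilde O(dr_f^2/e)$ retain samples. It inherits one fact from training: the gradient vanishes at the trained model. We determine how far this rate can be improved when training may leave behind $S$ further bits, computed in any way. Our results concern well-conditioned losses, small $r_f$ and small $e$.

Under the assumptions of VRU, almost nothing can be gained. Every certified method needs $\Omega\big(dr_f^2/(e\log(S+d))\big)$ samples, for all $S$ up to order $\min\{1/r_f,2^{cd}\}$. For losses with more derivatives, memory can replace samples. For every fixed $k\ge1$ and $d^k\ll S\ll d^{k+1}$, the optimal number $T$ of samples satisfies
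$$S\cdot T=\tilde\Theta\big(d^{k+1}r_f^{2k}/e\big).$$
This tradeoff is caused by the $(\varepsilon,\delta)$ guarantee. Without it, the optimal $T$ is $\tilde\Theta(r_f^{2k}/e)$ throughout the same range of $S$.

## 1 Introduction

An $(\varepsilon,\delta)$-unlearning method must return an accurate model whose law is close to that of a model trained without the forget set (Ginart et al., 2019). Such a method is useful when it needs much less of the retained data than retraining does.

Let $\rho=r_f/(1-r_f)$. For smooth, strongly convex losses, retraining to excess risk $e$ takes order $1/e$ samples. At a fixed privacy level, the VRU algorithm of Van Waerebeke et al. (2026) takes $\tilde O(d\rho^2/e)$. It uses the trained model $\theta^*$ as an *anchor*. The training gradient at $\theta^*$ is zero, so the forget set reveals the retain gradient there, and only the change of the gradient near $\theta^*$ has to be estimated.

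The same reasoning applies to any average recorded during training, since subtracting the forget set's share turns it into an exact retain average. One could record gradients at further anchors, part of the Hessian, or something else entirely. To find the limits of this approach, we allow an arbitrary $S$-bit summary of the training distribution, fixed before the request is known.

**Contributions.** We obtain the following minimax numbers of retain samples, up to logarithmic factors.

| Lipschitz derivative | Memory | With the $(\varepsilon,\delta)$ guarantee | Accuracy only |
|---|---|---|---|
| $\nabla\ell$ (as in VRU) | $S\lesssim\min\{1/r_f,2^{cd}\}$ | $d\rho^2/e$ | $\rho^2/e$ |
| $\nabla^2\ell$ | $d\ll S\ll d^2$ | $(d^2/S)\,\rho^2/e$ | $\rho^2/e$ |
| $\nabla^{k+1}\ell$ | $d^k\ll S\ll d^{k+1}$ | $(d^{k+1}/S)\,\rho^{2k}/e$ | $\rho^{2k}/e$ |

- On its own class of losses, VRU is optimal in $d$, $\rho$ and $e$, even against methods with a large summary and unlimited computation (Theorem 4.2).
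- On smoother losses, a sketched extension of VRU improves both the factor $d$ and the exponent of $\rho$ (Theorem 4.1).
- No other use of the same memory does better (Theorem 4.3). Certification therefore costs a factor $\tilde\Theta(d^{k+1}/S)$ in samples (Corollary 4.4).

## 2 Related Works

*The closest lower bounds do not allow a stored summary.* Van Waerebeke et al. (2025) bound the cost of certified methods that never read the forget set. Van Waerebeke et al. (2026) beat that bound with VRU, but give no lower bound for methods that do read it. For least squares without a certificate, Xie et al. (2026) find the minimax error given the trained model, the forget set and a retain subsample. Their unlearning term scales as $r_f^2/T$ in squared error, and their estimator is the first phase of our algorithm for $k=1$. Regehr et al. (2026) study the statistical risk of certified unlearning.

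*Other lower bounds concern the information that deletion requires.* Cherapanamjeri et al. (2025) bound the storage of learning–unlearning schemes. Radić et al. (2026) bound the memorization needed when no retained data are available. Cheng et al. (2027) prove error floors under partial information for a ReLU model. In our setting any accuracy is reachable with enough samples, and the question is how many samples a bit of memory saves.

*Stored derivatives are a familiar tool.* Newton updates for unlearning use the Hessian (Guo et al., 2020; Sekhari et al., 2021). Giordano et al. (2019) use higher-order expansions, and Gunn (2026) sketches such expansions to predict the effect of deletions. Gower et al. (2018) add Hessian information to the control variate of SVRG (Johnson and Zhang, 2013).

*Several of our ingredients come from other areas.* The algorithm uses randomized low-rank approximation (Halko et al., 2011) and objective perturbation (Chaudhuri et al., 2011). It subtracts the sampling covariance from the injected noise, as in stochastic-gradient MCMC (Ahn et al., 2012). The lower bounds adapt the information argument for the index problem in one-way communication (see Kremer et al., 1999, for that problem).

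## 3 Problem Statement

Let $\Theta$ be the closed unit ball of $\mathbb R^d$. Data points lie in a Euclidean space of arbitrary dimension, and the training distribution is $\mathcal D=r_f\mathcal D_f+(1-r_f)\mathcal D_r$. We write $\mathbb E_{\mathcal D},\mathbb E_f,\mathbb E_r$ for the three expectations and set $\mathcal L_r(\theta)=\mathbb E_r\ell(\theta,\xi)$. The minimizers over $\Theta$ of the training and retain risks are $\theta^*$ and $\theta_r^*$. Fix constants $0<\mu\le1/2$ and $\beta\ge4$.

**Assumption 3.1 (Loss regularity of order $p$).** For each $\xi$, the function $\ell(\cdot,\xi)$ is $\mu$-strongly convex on $\Theta$, and $\ell,\nabla\ell,\dots,\nabla^{p-1}\ell$ are $\beta$-Lipschitz on $\Theta$.

Call this class $\mathcal F_p$, for $2\le p\le\infty$. The class $\mathcal F_2$ is that of VRU, with constant condition number and constant scale $e_0$. An *instance* is a pair $(\mathcal D_r,\mathcal D_f)$ with $\|\theta^*\|\le1/2$. This ensures $\mathbb E_{\mathcal D}\nabla\ell(\theta^*,\xi)=0$, which VRU also needs.

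**Definition 3.2 (Scheme).** An $(S,T)$-scheme consists of an encoder and an unlearner. Both know $\ell,r_f,e,\varepsilon,\delta$, and they share a random seed independent of the instance.

- The encoder sees $\mathcal D$, but not its decomposition, and writes a summary of $S$ bits.
- The unlearner sees the summary, the exact vector $\theta^*$, all of $\mathcal D_f$, and $T$ independent samples from $\mathcal D_r$. It returns $\hat\theta\in\Theta$.

**Definition 3.3 (Certified scheme).** A scheme is certified if there is a retraining algorithm $\mathcal A$ such that, for every instance and measurable set $E$,
$$\mathbb P[\hat\theta\in E]\le\exp(\varepsilon)\,\mathbb P[\mathcal A(\mathcal D_r)\in E]+\delta,$$
and the same holds with $\hat\theta$ and $\mathcal A(\mathcal D_r)$ exchanged.

As for VRU, the guarantee covers the released model only.

**Convergence times.** Let $T_e(\mathcal F_p,S)$ be the least $T$ such that every $\ell\in\mathcal F_p$ has a certified $(S,T)$-scheme with
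$$\mathbb E[\mathcal L_r(\hat\theta)-\mathcal L_r(\theta_r^*)]\le e\quad\text{on every instance.}$$
Define $T_e^{\rm acc}(\mathcal F_p,S)$ in the same way without requiring certification. Lower bounds on these quantities also bound the number of stochastic retain gradients.

**Notation.** Matrices and tensors carry the operator norm. The integer $k\ge1$ is fixed. The positive constants $c$ and $C$ depend only on $k,\mu,\beta$ and may change between occurrences. We set $\Lambda=\log\big(2d/(\rho e\varepsilon\delta)\big)$, and tildes hide powers of $\Lambda$.

## 4 Main Results

Section 4.1 describes the algorithm and Section 4.2 gives its rate. Sections 4.3 and 4.4 give the lower bounds. Complete proofs are in Appendices A and B.

### 4.1 Introducing the Sketched VRU Algorithm

For any statistic $\psi(\xi)$,
$$\mathbb E_r\psi=\frac{\mathbb E_{\mathcal D}\psi-r_f\,\mathbb E_f\psi}{1-r_f}.\tag{1}$$
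VRU applies this identity to $\psi=\nabla\ell(\theta^*,\cdot)$. We apply it to two further statistics.

**Stored derivatives.** Let $R=2\rho\beta/\mu$ and $\mathcal B=B(\theta^*,R)$. Let $P(\cdot,\xi)$ be the Taylor polynomial of degree $k-1$ of $\nabla\ell(\cdot,\xi)$ at $\theta^*$, and define the normalized remainder
$$Y(\theta,\xi)=R^{-k}\big(\nabla\ell(\theta,\xi)-P(\theta,\xi)\big).$$
The encoder stores $\mathbb E_{\mathcal D}\nabla^j\ell(\theta^*,\xi)$ for $2\le j\le k$, so that (1) gives $\mathbb E_rP$. The unlearner draws two batches of $N$ samples, with empirical means $\hat{\mathbb E}_1$ and $\hat{\mathbb E}_2$, and forms
$$g_i(\theta)=\mathbb E_rP(\theta,\xi)+R^k\,\hat{\mathbb E}_iY(\theta,\xi).$$
Each $g_i$ is unbiased for $\nabla\mathcal L_r$. For $k=1$ it is the VRU estimator with a full-batch forget gradient. We write $\operatorname{sol}(g)$ for the minimizer over $\mathcal B$ of a function with gradient $g$.

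**A sketch of the next derivative.** Let $X(\xi)\in\mathbb R^{d^{k+1}}$ list the entries of $\nabla^{k+1}\ell(\theta^*,\xi)$. The seed provides an $s\times d^{k+1}$ matrix $\Phi$ with independent $\mathcal N(0,1/s)$ entries. The encoder stores the $s$ numbers $\mathbb E_{\mathcal D}\Phi X$, and the unlearner uses $\Phi X$ as a control variate.

**Why the sketch helps.** Accuracy depends on the trace of the error covariance. A certificate must also hide the directions of the error, because they depend on the request. This costs $d$ times the largest eigenvalue. The sketch need not reduce the trace, but it reduces the largest eigenvalue from order $1$ to order $\lambda\approx d^k/s$. Noise calibrated to the norm of the error would lose this gain. We therefore add just enough noise to make the total error isotropic.

**Algorithm 1 (Sketched VRU).** The parameters are $N$, $\lambda$ and $\sigma=R^k\sqrt{2\lambda/N}$.

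1. Recover $\mathbb E_rP$ and $\mathbb E_r\Phi X$ using (1).
2. Compute $\theta_1=\operatorname{sol}(g_1)$.
3. Let $\hat\Sigma(W)$ be the empirical covariance of $Y(\theta_1,\xi)-W\Phi X(\xi)$ on batch 1. Choose $\hat W$ to minimize $\|\hat\Sigma(W)\|$ subject to $\|W\|\le2$.
4. Draw $\zeta\sim\mathcal N\big(0,(2\lambda I-\hat\Sigma(\hat W))_+/N\big)$, where $(\cdot)_+$ is the positive part.
5. Compute $\theta_2=\operatorname{sol}(\tilde g)$, where
$$\tilde g(\theta)=g_2(\theta)-R^k\hat W(\hat{\mathbb E}_2-\mathbb E_r)\Phi X+R^k\zeta.$$
6. Return $\operatorname{proj}_\Theta(\theta_2+\sigma G')$ with $G'\sim\mathcal N(0,I)$.

The *unsketched* version omits $X$ and $\Phi$ and takes $\hat W=0$.

### 4.2 Convergence Speed of Sketched VRU

**Theorem 4.1.** *Let $e,\varepsilon,\delta\in(0,1)$, $\rho\le c$ and $T_0=(d\Lambda)^C/\varepsilon^2$.*

*(a) If $S\ge Cd^k\Lambda$, or if $k=1$ and $S=0$, then*
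$$T^{\rm acc}_e(\mathcal F_{k+1},S)\le C\frac{\rho^{2k}}e+1,\qquad T_e(\mathcal F_{k+1},S)\le Cd\,\frac{\rho^{2k}}e+T_0.$$

*(b) If $Cd^k\Lambda^2\le S\le d^{k+1}$, then*
$$T_e(\mathcal F_{k+2},S)\le C\Big(\frac{d^{k+1}\Lambda}S+d\rho^2\Big)\frac{\rho^{2k}}e+T_0.$$

*The schemes access the loss only through gradients. In (a), the unlearner uses $O(d^{k-1}+\Lambda)$ gradients per retain sample and $O(d^{k-1})$ full-batch forget gradients. In (b), replace $d^{k-1}$ by $d^k$.*

**Proof sketch.** After step 4, the error of $\tilde g$ at $\theta_r^*$ is nearly an isotropic Gaussian. So $\theta_2$ nearly minimizes a randomly tilted retain risk, whose law does not involve $\mathcal D_f$. The discrepancy is of order $1/N$, and the final noise, of order $1/\sqrt N$, hides it.

### 4.3 No Improvement Under the Assumptions of VRU

For $k=1$, part (b) assumes one derivative more than VRU does. The next result shows that the gain disappears without it.

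**Theorem 4.2.** *Let $d\ge C$, $\varepsilon\le1$, $\delta\le1/20$ and $\bar S=S+d\log d$. If $\bar S\le\min\{c/r_f,\exp(cd)\}$ and $e\le c\rho^2/(d\bar S)^2$, then*
$$T_e(\mathcal F_2,S)\ge\frac{c\,d}{\log\bar S}\cdot\frac{\rho^2}e,\qquad T_e^{\rm acc}(\mathcal F_2,S)\ge c\,\frac{\rho^2}e.$$

**Proof sketch.** The training distribution contains many more than $S$ possible forget points. Removing one moves the optimum along its own direction, with a sign that is hard to learn from samples. The summary cannot record most of these signs, so the unlearner errs along the direction of the actual request. Each retain distribution is compatible with about $d/\log\bar S$ requests whose directions are nearly orthogonal. Indistinguishability forces the error to appear along all of them.

### 4.4 Optimality Among All Schemes

**Theorem 4.3.** *Let $d\ge C$, $\varepsilon\le1$, $\delta\le1/20$, $r_f\le cd^{-k}$, $S\le cd^{k+1}$ and $e\le\rho^{2k}d^{-C}$. Then*
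$$T_e(\mathcal F_\infty,S)\ge\frac c{\log^{k+2}d}\cdot\frac{d^{k+1}}{S+d^k\log d}\cdot\frac{\rho^{2k}}e,\qquad T_e^{\rm acc}(\mathcal F_\infty,S)\ge\frac c{\log^{k+2}d}\cdot\frac{\rho^{2k}}e.$$
*The hard losses are polynomials of degree $k+1$ in $\theta$, and the forget distribution is a single point.*

**Proof sketch.** We hide about $qd^k\gg S$ signs in a sparse tensor with entries of size about $q^{-1/2}$. Each request exposes $q$ of them and causes a squared error of about $\rho^{2k}/(qT)$ in each of $q$ coordinates. Certification spreads this error to order $d$ coordinates.

**Corollary 4.4 (Memory–sample tradeoff).** *Let $p\ge k+2$, $d\ge C$, $0<\varepsilon<1$, $0<\delta\le1/20$, $r_f\le cd^{-k}$ and $e\le\varepsilon^2\rho^{2k}(d\Lambda)^{-C}$. For $Cd^k\Lambda^2\le S\le cd^{k+1}$,*
$$T_e(\mathcal F_p,S)=\tilde\Theta\Big(\frac{d^{k+1}}S\cdot\frac{\rho^{2k}}e\Big),\qquad T_e^{\rm acc}(\mathcal F_p,S)=\tilde\Theta\Big(\frac{\rho^{2k}}e\Big).$$

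This follows from Theorems 4.1 and 4.3, because the classes $\mathcal F_p$ are nested, $T_0\le\rho^{2k}/e$ and $d\rho^2\le1$.

### 4.5 Discussion

As $S$ grows from $d^k$ to $d^{k+1}$, the ratio $T_e/T_e^{\rm acc}$ falls from about $d$ to about $1$. Once the next derivative fits in memory, both rates gain a factor $\rho^2$ and the ratio returns to $d$. The privacy parameters enter the upper bound only through logarithms and the additive term $T_0$.

The lower bounds require $r_f$ to be small relative to the memory. Such a condition is natural: if requests are single points of a dataset of size $1/r_f$, then $\tilde O(d/r_f)$ bits store every leave-one-out model.

The tradeoff counts retain samples, and the sketch spends more gradients on each sample. In retain gradients, Theorem 4.1(a) gives $\tilde O((d\rho^2)^k/e)$ for small $e$. This raises VRU's cost relative to retraining, $d\rho^2$, to the $k$-th power. Theorem 4.3 shows that the exponents of $\rho$ and $e$ in this count are optimal for that memory, but leaves its power of $d$ open. Theorem 4.2 is tight up to logarithms in both measures.

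## 5 Conclusion

For losses with only a Lipschitz gradient, VRU's single anchor is as useful as any summary of up to about $\min\{1/r_f,2^{cd}\}$ bits, apart from a logarithm. For smoother losses, memory replaces retain samples at the rate given by Corollary 4.4. Our bounds treat the condition number as a constant and match in a low-error regime whose threshold we have not optimized. The dependence on the condition number remains open.

## A Proof of the Upper Bound

We use four known facts.

**(F1) Hoeffding's inequality in Hilbert space** (Pinelis, 1994). The mean of $N$ independent centered vectors of norm at most $b$ has norm at most $b\sqrt{2\log(2/\eta)/N}$, with probability at least $1-\eta$.

**(F2) Gaussian matrices** (Davidson and Szarek, 2001; Halko et al., 2011, §10). Let $\Phi$ have $s$ rows and independent $\mathcal N(0,1/s)$ entries. For a fixed matrix $B$, we have $\|\Phi B\|\le2\|B\|+\|B\|_F/\sqrt s$. For a fixed $V$ with at most $s/16$ orthonormal columns, the smallest singular value of $\Phi V$ is at least $1/2$. Each statement fails with probability at most $\exp(-s/32)$.

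**(F3) Gaussian coupling** (Zaitsev, 1987, Theorem 1.1, with Strassen's coupling theorem). A sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a centered Gaussian of the same covariance so that their distance is at most $Cd^3b\log(Cd/\eta)$, with probability at least $1-\eta$.

**(F4) Gaussian mechanism** (Dwork and Roth, 2014, Theorem A.1). For $\varepsilon\in(0,1)$, the laws $\mathcal N(x,\sigma^2I)$ and $\mathcal N(x',\sigma^2I)$ are $(\varepsilon,\eta)$-indistinguishable if $\|x-x'\|<\varepsilon\sigma/\sqrt{2\log(1.25/\eta)}$.

The first lemma shows that a sketch removes the large eigenvalues.

**Lemma A.1.** *Let $X$ be a random vector in $\mathbb R^D$ with $\mathbb E\|X\|^2\le\tau$, and let $16\le s\le D$. With probability at least $1-3\exp(-s/32)$ over $\Phi$, we have $\|\Phi\|\le3\sqrt D$, and some $W_0$ with $\|W_0\|\le2$ satisfies*
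$$\big\|\mathbb E(X-W_0\Phi X)(X-W_0\Phi X)^\top\big\|\le22^2\,\tau/s.$$

*Proof.* Let $\Sigma=\mathbb EXX^\top$, let $V$ hold its top $\lfloor s/16\rfloor$ eigenvectors, and let $\Sigma'=(I-VV^\top)\Sigma$. Then $\|\Sigma'\|\le16\tau/s$ and $\operatorname{tr}\Sigma'\le\tau$. Put $W_0=V(\Phi V)^+$. By (F2), with the stated probability,
$$\|\Phi\|\le3\sqrt D,\qquad\|\Phi\Sigma'^{1/2}\|\le9\sqrt{\tau/s},\qquad\|W_0\|\le2,\qquad W_0\Phi V=V.$$
Hence $(I-W_0\Phi)\Sigma^{1/2}=(I-W_0\Phi)\Sigma'^{1/2}$, which has norm at most $(4+18)\sqrt{\tau/s}$. ∎

### Proof of Theorem 4.1

We first assume exact derivatives and exact storage. Step 6 removes both assumptions.

**Step 1: deterministic bounds.** By (1), $\|\nabla\mathcal L_r(\theta^*)\|\le\rho\beta$, so $\|\theta_r^*-\theta^*\|\le R/2$. For $\rho\le c$, the ball $\mathcal B$ lies in the interior of $\Theta$, and $\nabla\mathcal L_r(\theta_r^*)=0$. By Taylor's theorem, on $\mathcal B$,
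$$\|Y(\theta,\xi)\|\le\beta,\qquad Y(\cdot,\xi)\text{ is }(\beta/R)\text{-Lipschitz}.\tag{2}$$
Moreover,
$$g_i-\nabla\mathcal L_r=R^k(\hat{\mathbb E}_i-\mathbb E_r)Y.\tag{3}$$

Each $g_i$ is the gradient of a $(3\mu/4)$-strongly convex function on $\mathcal B$. For $k=1$, this holds because $g_i$ is an empirical gradient plus a constant. For $k\ge2$, the right side of (3) has Lipschitz constant at most $2\beta R^{k-1}\le\mu/4$. The same conclusion holds for $\tilde g$, which differs from $g_2$ by a constant. Thus, for $g\in\{g_1,\tilde g\}$,
$$\|\operatorname{sol}(g)-\theta\|\le(2/\mu)\|g(\theta)\|\quad\text{for all }\theta\in\mathcal B.\tag{4}$$
By (2)–(4), $\mathbb E\|\theta_1-\theta_r^*\|^2\le CR^{2k}/N$. Since $\mathcal L_r$ is smooth, returning $\theta_1$ proves the bound on $T_e^{\rm acc}$.

**Step 2: parameters.** Put $\eta=c\min\{\delta,e\}$. Below, "with high probability" means with probability $1-O(\eta)$. Let $\Sigma(W)$ be the covariance of $Y(\theta_r^*,\xi)-W\Phi X(\xi)$ under $\mathcal D_r$.

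In case (a), use the unsketched version with $\lambda=\beta^2$. Then $\|\Sigma(0)\|\le\lambda$.

In case (b), take $s=\lfloor cS/\Lambda\rfloor$. The assumption on $S$ ensures $3\exp(-s/32)\le\eta$. Each of the $d^k$ fibers of $\nabla^{k+1}\ell$ has norm at most $\beta$, so $\|X\|^2\le\beta^2d^k$. Let $Q$ be contraction with $((\theta_r^*-\theta^*)/R)^{\otimes k}/k!$. Then $\|Q\|\le1$, and Taylor's theorem gives $\|Y(\theta_r^*,\xi)-QX(\xi)\|\le\beta R$. By Lemma A.1, with high probability the matrix $W=QW_0$ has $\|W\|\le2$ and
$$\|\Sigma(W)\|\le\lambda:=C(d^k/s+\rho^2).$$

In both cases $1/d\le\lambda\le Cd^k$. Set
$$N=\lceil Cd\lambda R^{2k}/e\rceil+N_0,\qquad N_0=\lceil(d\Lambda)^{C_0}/\varepsilon^2\rceil.$$
Then $2N$ satisfies the stated sample bounds, and $d\sigma^2\le ce$.

We write $\Pi$ for any factor bounded by $(d\Lambda\log N)^C$, with $C$ independent of $C_0$. Only finitely many such factors occur. We choose $C_0$ large enough that each satisfies $\Pi/\sqrt N<\varepsilon$.

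**Step 3: the first batch.** By (F1), (3) and (4), with high probability $\|\theta_1-\theta_r^*\|\le\Pi R^k/\sqrt N$. By (2), replacing $\theta_1$ with $\theta_r^*$ changes each $Y(\theta_1,\xi)$ by at most $\Pi/\sqrt N$.

The vector $(Y(\theta_r^*,\xi),\Phi X(\xi))$ has norm at most $\Pi$. Applying (F1) to this vector and to its outer product gives, with high probability,
$$\sup_{\|W\|\le2}\|\hat\Sigma(W)-\Sigma(W)\|\le\Pi/\sqrt N\le\lambda.\tag{5}$$
In particular $\hat\Sigma(\hat W)\preceq2\lambda I$, so taking the positive part in the algorithm has no effect.

**Step 4: the second batch.** Condition on a matrix $\Phi$ and a first batch for which these bounds hold. We have
$$R^{-k}\tilde g(\theta_r^*)=(\hat{\mathbb E}_2-\mathbb E_r)\big(Y(\theta_r^*,\xi)-\hat W\Phi X(\xi)\big)+\zeta.$$
The first term is a sum of independent centered vectors of norm at most $\Pi/N$. By (F3), with high probability it is within $\Pi/N$ of an $\mathcal N(0,\Sigma(\hat W)/N)$ vector, which we take independent of $\zeta$.

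By (5), the sum of that vector and $\zeta$ is Gaussian with covariance $(2\lambda/N)(I+E)$, where $\|E\|\le\min\{1/2,\Pi/\sqrt N\}$. Write it as $\sqrt{2\lambda/N}\,(I+E)^{1/2}G$ with $G\sim\mathcal N(0,I)$. With high probability $\|G\|\le\Pi$, and so
$$\|\tilde g(\theta_r^*)-\sigma G\|\le\Pi R^k/N.\tag{6}$$
Outside the conditioning event, let $G$ be a fresh standard Gaussian. Then $G\sim\mathcal N(0,I)$ unconditionally. Define
$$\theta^\circ=\operatorname*{argmin}_{\theta\in\Theta}\ \mathcal L_r(\theta)+\sigma\langle G,\theta\rangle.$$
With high probability $\|\theta^\circ-\theta_r^*\|\le\sigma\|G\|/\mu\le\varrho$, for a deterministic radius $\varrho=\Pi R^k/\sqrt N\le R/2$. In that case $\theta^\circ\in\mathcal B$ and $\nabla\mathcal L_r(\theta^\circ)=-\sigma G$. By (3),
$$\tilde g(\theta^\circ)=\tilde g(\theta_r^*)-\sigma G+R^k(\hat{\mathbb E}_2-\mathbb E_r)\big(Y(\theta^\circ,\xi)-Y(\theta_r^*,\xi)\big).\tag{7}$$

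We bound the last term uniformly over $B(\theta_r^*,\varrho)$. On this ball, (2) gives $\|Y(\theta,\xi)-Y(\theta_r^*,\xi)\|\le\Pi/\sqrt N$. Apply (F1) and a union bound on a $(\varrho/\sqrt N)$-net with at most $(3\sqrt N)^d$ points, and use (2) between net points. With high probability the last term of (7) has norm at most $\Pi R^k/N$. Now (4), (6) and (7) give
$$\|\theta_2-\theta^\circ\|\le\frac{\Pi R^k}N\le\frac{\Pi\sigma}{\sqrt N}<\frac{\varepsilon\sigma}{\sqrt{2\log(1.25/\eta)}}.\tag{8}$$

**Step 5: certificate and risk.** Apply (F4) conditionally on $(\theta_2,\theta^\circ)$, and add the probability that (8) fails. The output is then $(\varepsilon,O(\eta))$-indistinguishable from $\operatorname{proj}_\Theta(\theta^\circ+\sigma G')$.

This reference law depends only on $\mathcal D_r$ and the public parameters. A retraining algorithm reproduces it within total variation $\eta$: it draws $G$, runs projected SGD on the tilted retain risk for long enough, adds $\sigma G'$ and projects. The scheme is therefore certified.

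We always have $\|\theta_2-\theta_r^*\|\le2R$. Together with (8), this gives $\mathbb E\|\hat\theta-\theta_r^*\|^2\le C(d\sigma^2+\eta)$. By smoothness, the excess risk is at most $e$.

**Step 6: gradients and bits.** Let $h=(R/(2dN))^C$, so that $\log(1/h)=O(\Lambda)$. Every derivative $\nabla^j\ell$ used above is Lipschitz. Forward differences of the gradients at the anchors $\theta^*+h\nu$, with $\nu\in\mathbb N^d$ and $\|\nu\|_1\le j-1$, therefore give its entries to within $Ch$. We use these differences, symmetrized.

When $\|\Phi\|$ obeys Lemma A.1, every stored number has magnitude at most $Cd^C$. Clip to this range and round to a multiple of $h$. Each number then takes $O(\Lambda)$ bits, and there are $O(d^k)+s$ of them, so the summary fits in $S$ bits. In case (a) with $k=1$, nothing is stored.

For a large enough exponent in $h$, these changes perturb $g_1$ and $\tilde g$ by gradients of polynomials, with norm at most $R^k/N$ and Lipschitz constant at most $\mu/4$ on $\mathcal B$. They perturb each $\hat\Sigma(W)$ by at most $1/N$. The bounds (4)–(8) and the bound on $T_e^{\rm acc}$ absorb these errors. They also absorb an error of $R^k/N$ in $\operatorname{sol}$, which $O(\Lambda)$ projected gradient steps achieve. Counting anchors and steps gives the stated numbers of gradients. ∎

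## B Proofs of the Lower Bounds

### B.1 A General Lower Bound

A *hard family* with parameters $n\ge d$, $0<\Delta\le1\le\Gamma$ and $H$ consists of:

- a law $\pi$ on $\{\pm1\}^n$, invariant under $a\mapsto-a$, with $\mathbb E_\pi aa^\top=I$;
- functions $f_a$ on $\Theta$, for $a\in\operatorname{supp}\pi$, such that $f_{-a}=-f_a$ and both $f_a$ and $\nabla f_a$ are $\frac12$-Lipschitz;
- unit vectors $u_1,\dots,u_n$, and a vector $x_0$ with $\|x_0\|\le1/2$;
- a finitely supported random triple $(Z_r,z_f,J)$, where $Z_r$ is a multiset of $M-1$ unit vectors, $z_f$ is a unit vector, $J\in[n]$, and $M\le1/(2r_f)$ is fixed.

Let $Z$ be the multiset obtained by adding $z_f$ to $Z_r$, and put
$$x^*=x_0+r_f\sum_{z\in Z}z,\qquad x_r=\frac{x^*-r_fz_f}{1-r_f}.$$
We require three properties, the first two for all $a\in\operatorname{supp}\pi$.

**(H1)** For $x\in\{x^*,x_r\}$, we have $\|x\|\le1/4$ and $\|\nabla f_a(x)\|\le\Gamma\Delta$.

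**(H2)** We have $\langle u_J,\nabla f_a(x_r)\rangle=\Delta a_J+\langle\phi,\Psi_Za\rangle$. Here $\phi$ depends only on $(Z,z_f,J)$. The linear map $\Psi_Z$ depends only on $Z$ and takes at most $\exp(H)$ values on $\{\pm1\}^n$.

**(H3)** We have $\mathbb E\sum_j\mathbb P[J=j\mid Z]^2\le2/n$.

Thus the request exposes the $J$-th sign, and $Z$ says little about $J$. With $f_0=0$, the associated loss is
$$\ell(\theta,(a,y))=\tfrac12\|\theta\|^2-\langle y,\theta\rangle-f_a(\theta),\qquad a\in\operatorname{supp}\pi\cup\{0\},\quad\|y\|\le2.\tag{9}$$
It belongs to $\mathcal F_2$.

**Lemma B.1.** *Suppose that*
$$S+H+d\log(102\,n\Gamma)\le n/100\tag{10}$$
*and $e\le ct\Delta^2/(n\Gamma)^2$. An $(S,T)$-scheme for the loss (9) with excess risk at most $e$ on every instance has $T\ge ct\Delta^2/e$ in each of the following cases:*

*(i) $\mathbb E[u_Ju_J^\top\mid Z_r,z_f]\preceq I/t$;*

*(ii) $\mathbb E[u_Ju_J^\top\mid Z_r]\preceq I/t$, and the scheme is certified with $\varepsilon\le1$ and $\delta\le1/20$.*

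*Proof.* Put
$$N=\max\{T,\lceil(n\Gamma)^2\rceil\},\qquad\gamma=(200N)^{-1/2},\qquad\tau=\gamma\Delta/16.$$
Then $\gamma n\Gamma\le1/14$.

**Step 1: a random instance.** Draw $\alpha$ uniformly from $\{\pm1\}^n$ and $b$ uniformly from $[-\tau,\tau]^d$, independently of each other and of $(Z_r,z_f,J)$. The role of $b$ is to stop the exact real vector $\theta^*$ from encoding $\alpha$.

Let $w_0=1-Mr_f$ and $w_1=w_0/(1-r_f)$. Both lie in $[1/2,1]$. A *bulk point* is
$$\big(a,\ x_0/w_0+\omega/\sqrt d\big),$$
where $a$ has law $\pi(a)(1+\gamma\langle\alpha,a\rangle)$, and $\omega$ is an independent vector of independent signs with mean $b$.

Let $\mathcal D$ give mass $w_0$ to the bulk law and mass $r_f$ to $(0,z)$ for each $z\in Z$. Let $\mathcal D_f$ be the point mass at $(0,z_f)$. Then $\mathcal D$ is a function of $(\alpha,b,Z)$, and $\mathcal D_r$ is a function of $(\alpha,b,Z_r)$.

**Step 2: the two optima.** Under the bulk law, $a$ has mean $\gamma\alpha$. By symmetry, $f_a$ has mean $\bar f=\gamma\,\mathbb E_\pi[\langle\alpha,a\rangle f_a]$. Since $\mathbb E_\pi|\langle\alpha,a\rangle|\le\sqrt n$, the map $\nabla\bar f$ is $(\gamma\sqrt n/2)$-Lipschitz and has norm at most $\gamma\sqrt n\,\Gamma\Delta$ at $x^*$ and $x_r$. The stationarity equations are
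$$\theta^*=x^*+w_0\big(b/\sqrt d+\nabla\bar f(\theta^*)\big),\qquad\theta_r^*=x_r+w_1\big(b/\sqrt d+\nabla\bar f(\theta_r^*)\big).\tag{11}$$

Let $\varrho=34\sqrt n\,\Gamma\tau$, which is less than $1/4$. The right sides of (11) define $\frac12$-contractions that move $x^*$ and $x_r$, respectively, by at most $\varrho/2$. So the equations have solutions within $\varrho$ of these points. These solutions are the minimizers, and $\|\theta^*\|\le1/2$ as required of an instance. Also,
$$\|\theta_r^*-x_r-w_1\nabla\bar f(x_r)\|\le\tau+\gamma\sqrt n\,\varrho/2=\tau(1+17\gamma n\Gamma)\le4\tau.$$
Averaging (H2) over the bulk law now gives
$$\big|\langle u_J,\theta_r^*-x_r\rangle-w_1\gamma\langle\phi,\Psi_Z\alpha\rangle-w_1\gamma\Delta\,\alpha_J\big|\le4\tau,\qquad w_1\gamma\Delta\ge8\tau.\tag{12}$$

**Step 3: information about $\alpha$.** Condition on $Z$, and measure information in nats. Let $V$ consist of the seed, $\theta^*$, $N$ independent bulk points, the summary, and $\Psi_Z\alpha$.

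The vector $\theta^*$ lies in a fixed cube of side $2\varrho$. Given $\alpha$, equation (11) expresses $b$ as a $3\sqrt d$-Lipschitz function of $\theta^*$. The conditional density of $\theta^*$ is therefore at most $(3\sqrt d/(2\tau))^d$. Subtracting differential entropies,
$$I(\alpha;\theta^*)\le d\log(3\sqrt d\,\varrho/\tau)\le d\log(102\,n\Gamma).$$

Since $\theta^*$ is a function of $(\alpha,b)$, the bulk points add at most $I(\alpha,b;\text{bulk points})$. Compare the law of $(a,\omega)$ with the product of $\pi$ and uniform signs. Bounding the KL divergence of each independent component by its $\chi^2$ divergence, this information is at most
$$N(\gamma^2n+d\tau^2)\le2N\gamma^2n=n/100.$$
The seed is independent of $(\alpha,b)$ and of the bulk points. The summary and $\Psi_Z\alpha$ add at most $S+H$. By (10) and independence of the signs,
$$\sum_jI(\alpha_j;V)\le I(\alpha;V)\le n/50.$$

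**Step 4: an error along $u_J$.** By Pinsker's inequality, a predictor based on $V$ recovers $\alpha_j$ with probability at most $\frac12+\sqrt{I(\alpha_j;V)/2}$. Given $Z$, the pair $(z_f,J)$ is independent of $(\alpha,V)$. By Cauchy–Schwarz and (H3), any predictor of $\alpha_J$ from $(V,Z,z_f,J)$ succeeds with probability at most
$$\frac12+\mathbb E\Big(\frac n{100}\sum_j\mathbb P[J=j\mid Z]^2\Big)^{1/2}\le\frac12+\sqrt{0.02}<0.65.$$

The output $\hat\theta$ can be simulated from $(V,Z,z_f)$, because a retain sample is a bulk point with probability $w_1$ and otherwise comes from $Z_r$. Consider the predictor
$$\operatorname{sign}\big(\langle u_J,\hat\theta-x_r\rangle-w_1\gamma\langle\phi,\Psi_Z\alpha\rangle\big).$$
By (12), it is correct whenever $|\langle u_J,\hat\theta-\theta_r^*\rangle|<4\tau$. Hence
$$\mathbb P\big[|\langle u_J,\hat\theta-\theta_r^*\rangle|\ge4\tau\big]\ge0.35.\tag{13}$$

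**Step 5: from one direction to $t$ directions.** In case (i), $J$ is independent of $\hat\theta-\theta_r^*$ given $(Z_r,z_f)$. So (13) gives
$$\mathbb E\|\hat\theta-\theta_r^*\|^2\ge t\,\mathbb E\langle u_J,\hat\theta-\theta_r^*\rangle^2\ge ct\tau^2.$$

In case (ii), keep $\mathcal D_r$ and draw a second forget point $z_f'$ from the law of $z_f$ given $Z_r$, conditionally independently of everything else. Let $\hat\theta'$ be the output of a fresh run of the whole scheme on this second instance. Both outputs are indistinguishable from $\mathcal A(\mathcal D_r)$. Conditionally on the two instances and on $J$, every set $E$ therefore satisfies
$$\mathbb P[\hat\theta\in E]\le\exp(2\varepsilon)\,\mathbb P[\hat\theta'\in E]+(1+\exp(\varepsilon))\delta.$$
Take $E=\{\theta:|\langle u_J,\theta-\theta_r^*\rangle|\ge4\tau\}$ and average. By (13), $\mathbb P[\hat\theta'\in E]\ge1/50$. Now $J$ is independent of $\hat\theta'-\theta_r^*$ given $Z_r$, so $\mathbb E\|\hat\theta'-\theta_r^*\|^2\ge ct\tau^2$ as before.

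In both cases, strong convexity gives $e\ge c_1t\Delta^2/N$ for an absolute constant $c_1$. The assumption on $e$ forces $N>\lceil(n\Gamma)^2\rceil$. Thus $T=N\ge c_1t\Delta^2/e$. ∎

### B.2 Proof of Theorem 4.2

We use two more known facts.

**(F5) Restricted isometry** (Baraniuk et al., 2008). If $n\ge m\ge C$ and $1\le t_0\le cm/\log n$, there are unit vectors $v_1,\dots,v_n\in\mathbb R^m$ such that
$$\tfrac12\|y\|^2\le\Big\|\sum_jy_jv_j\Big\|^2\le\tfrac32\|y\|^2$$
for every $y$ with at most $2t_0$ nonzero entries.

**(F6) Smooth interpolation** (Wells, 1973, with all function values zero). Suppose finitely many pairs $(x_i,g_i)$ satisfy $\langle g_i+g_j,x_i-x_j\rangle=0$ and $\|g_i-g_j\|\le K\|x_i-x_j\|$ for all $i,j$. Then some function $f$ on $\mathbb R^d$ with $K$-Lipschitz gradient has $\nabla f(x_i)=g_i$ for all $i$.

**The loss.** Let $m=\lfloor d/2\rfloor$, $n=\lceil C\bar S\rceil$, $t_0=\lfloor cm/\log n\rfloor$ and $\Delta=\rho/4$. The assumptions give $1\le t_0\le n/2$ and $nr_f\le1/8$. Take the vectors of (F5), and view $\mathbb R^m\times\mathbb R^m$ as a subspace of $\mathbb R^d$. Let $\pi$ be uniform and $u_j=(0,v_j)$.

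For $a\in\{\pm1\}^n$ and $A\subseteq[n]$ with $|A|\le t_0$, set
$$x_A=\rho\sum_{j\in A}(v_j,0),\qquad g_A=\Delta\sum_{j\in A}a_ju_j.$$
Every $g_A$ is orthogonal to every $x_{A'}$. By (F5),
$$\|g_A-g_{A'}\|\le\frac{\sqrt3\,\Delta}\rho\|x_A-x_{A'}\|\le\tfrac12\|x_A-x_{A'}\|.$$
So (F6) gives a function $f_a$ with $\frac12$-Lipschitz gradient and $\nabla f_a(x_A)=g_A$ for all these $A$. Choose one for each $a$ with $a_1=1$, and put $f_{-a}=-f_a$. The case $A=\emptyset$ gives $\nabla f_a(0)=0$, so $\|\nabla f_a(\theta)\|\le\|\theta\|/2$.

**The request.** Draw a uniform subset $A$ of size $t_0$ and a uniform $J\in A$. Set
$$Z_r=\{-(v_j,0):j\notin A\},\qquad z_f=-(v_J,0),\qquad x_0=r_f\sum_{j\le n}(v_j,0).$$
Then $M=n-t_0+1$, $x_r=x_A$ and $x^*=(1-r_f)\,x_{A\setminus\{J\}}$. Knowing $Z$ is equivalent to knowing $A\setminus\{J\}$.

- Both $x_r$ and $x^*$ have norm at most $\rho t_0\le1/4$. So (H1) holds with $\Gamma=2t_0$.
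- We have $\langle u_J,\nabla f_a(x_r)\rangle=\Delta a_J+\Delta\sum_{j\in A\setminus\{J\}}a_j\langle v_J,v_j\rangle$. So (H2) holds with $\Psi_Za=(a_j)_{j\in A\setminus\{J\}}$ and $H=t_0$.
- Given $Z$, the index $J$ is uniform on at least $n/2$ values. This gives (H3).

Condition (10) holds when the constant in $n$ is large enough.

Given $Z_r$, the index $J$ is uniform on $A$, so (F5) yields $\mathbb E[u_Ju_J^\top\mid Z_r]\preceq\frac3{2t_0}I$. Lemma B.1(ii) with $t=2t_0/3$ gives the first bound. Lemma B.1(i) with $t=1$ gives the second. The assumption on $e$ covers both applications. ∎

### B.3 Proof of Theorem 4.3

Let $m=\lfloor d/(k+1)\rfloor$. Split the first $(k+1)m$ coordinates of $\theta$ into blocks $x^0,\dots,x^k\in\mathbb R^m$, each indexed by $\mathbb Z_m$ and with basis vectors $\mathbf 1_i$. For an integer $1\le q\le m$, let
$$\mathcal I=\big\{(i_0,\dots,i_k):\ i_0+\dots+i_k\in\{0,\dots,q-1\}\pmod m\big\}.$$
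Any $k$ of the indices have exactly $q$ completions in $\mathcal I$, so $n:=|\mathcal I|=qm^k$. For $a\in\{\pm1\}^{\mathcal I}$, define the multilinear form
$$F_a(x^0,\dots,x^k)=q^{-1/2}\sum_{i\in\mathcal I}a_i\,x^0_{i_0}\cdots x^k_{i_k}.$$

**Lemma B.2.** *There is a symmetric law $\pi$ on $\{\pm1\}^{\mathcal I}$ with $\mathbb E_\pi aa^\top=I$ such that $\|F_a\|\le K:=C\log^{(k+2)/2}d$ on its support.*

*Proof.* Keep $n$ columns of a Hadamard matrix of order between $n$ and $2n$, and call the resulting rows $h_l$. For a sign vector $\chi$, let $\pi$ be uniform on the list of entrywise products $\pm\chi\odot h_l$. This law is symmetric, and $\mathbb E_\pi aa^\top=I$. Choose $\chi$ uniformly, so that each $a=\chi\odot h_l$ is uniform.

Call a unit vector *flat* if its nonzero entries have equal magnitude. Fix flat vectors $x^0,\dots,x^k$ whose largest support has size $s$. Summing first over the index of that vector shows that the squared coefficients of the signs $a_i$ in $F_a(x^0,\dots,x^k)$ add up to at most $1/s$. Hoeffding's inequality gives
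$$\mathbb P\big[|F_a(x^0,\dots,x^k)|>y\big]\le2\exp(-sy^2/2).$$
There are at most $(2m+1)^{s(k+1)}$ such tuples. Take $y=C\sqrt{\log d}$ and a union bound over $l$, $s$ and the tuples. For some $\chi$, we get $|F_a|\le y$ on all flat tuples, for all $a\in\operatorname{supp}\pi$.

Finally, let $x$ be a unit vector with sorted magnitudes $x_{(1)}\ge\dots\ge x_{(m)}$, and put $x_{(m+1)}=0$. It is a combination of flat vectors with nonnegative coefficients $\sqrt s\,(x_{(s)}-x_{(s+1)})$. Their sum is
$$\sum_sx_{(s)}\big(\sqrt s-\sqrt{s-1}\big)\le\sqrt{1+\log m}.$$
By multilinearity, $\|F_a\|\le y\,(1+\log m)^{(k+1)/2}$. ∎

**The loss.** Put $f_a=F_a/(2(k+1)!\,K)$. Each derivative of $F_a$ is a sum of at most $(k+1)!$ evaluations of the form. So every derivative of $f_a$ has norm at most $1/2$ on $\Theta$, and the loss (9) belongs to $\mathcal F_\infty$. By homogeneity, $\|\nabla f_a(\theta)\|\le\|\theta\|^k$.

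**The request.** Take $x_0=0$ and $M=m^k$. Draw $M$ independent vectors
$$k^{-1/2}(0,\mathbf 1_{i_1},\dots,\mathbf 1_{i_k})$$
with uniform indices. The first is $z_f$, and the others form $Z_r$. Let $J=(i_0,\dots,i_k)$ be a uniform completion in $\mathcal I$ of the indices of $z_f$. For $i\in\mathcal I$, set $u_i=(-1)^k(\mathbf 1_{i_0},0,\dots,0)$. Finally, let
$$\Delta=\frac{(\rho/\sqrt k)^k}{2(k+1)!\,K\sqrt q}.$$

*Property (H1).* Both $x^*$ and $x_r$ have norm at most $\rho M\le1/4$. So we may take $\Gamma=(\rho M)^k/\Delta\le d^C$.

*Property (H2).* Let $\nu^j\in\mathbb N^m$ count the values of the $j$-th index over $Z$. For $j\ge1$, block $j$ of $x_r$ equals $\rho k^{-1/2}(\nu^j-\mathbf 1_{i_j})$. Expand $\langle u_J,\nabla f_a(x_r)\rangle$ multilinearly. The term containing no $\nu^j$ is $\Delta a_J$.

Every other term is a linear function of the contraction of $a$ with some $\nu^j$ in slot $j$, where $a$ is extended by zero outside $\mathcal I$. Let $\Psi_Za$ list these $k$ contractions. It consists of $km^k$ integers in $[-M,M]$, so we may take $H=km^k\log(2M+1)$.

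*Property (H3).* Given $Z$, exchangeability makes $z_f$ a uniform element of $Z$, counted with multiplicity. Two independent uniform elements of $Z$ coincide with probability at most $1/M+1/m^k$, on average over $Z$. Hence
$$\mathbb E\sum_j\mathbb P[J=j\mid Z]^2\le\frac1q\Big(\frac1M+\frac1{m^k}\Big)=\frac2n.$$

**Conclusion of the proof.** For every $q\le m$, the left side of (10) is at most $S+Cd^k\log d$. The condition on $e$ in Lemma B.1 follows from $e\le\rho^{2k}d^{-C}$.

For the certified bound, take $q=\lceil C(S/d^k+\log d)\rceil$. Then $q\le m$ by assumption, $n\ge d$, and (10) holds. Given $Z_r$, the index $i_0$ is uniform on $\mathbb Z_m$. Lemma B.1(ii) with $t=m$ gives
$$T\ge\frac{c\,m\,\rho^{2k}}{K^2q\,e},$$
which is the first claim.

For the accuracy-only bound, take $q=m$, for which (10) also holds. Now $i_0$ is uniform even given $(Z_r,z_f)$. Lemma B.1(i) with $t=m$ gives $T\ge c\rho^{2k}/(K^2e)$, which is the second claim. ∎
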